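# Eigenvalue Optimization for Distance Metric Learning by Least Squares

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper gives a short, self-contained proof of the main theorem of Ying and Li (2012), which identifies the metric learning model *DML-eig* with the minimization of a maximal eigenvalue. The original proof delegates its essential step to the min-max theorem. Here we minimize one sum of squared constraint violations, and a single chain of inequalities shows that the violations vanish. No min-max, separation or duality theorem is used. Applied to block-diagonal matrices, the same argument gives the eigenvalue formulations of *LMNN* and of maximum-margin matrix factorization. We also include a brief derivation of the convergence guarantees for DML-eig, with smaller constants.

**Keywords:** metric learning, eigenvalue optimization, least squares, min-max theorem, semi-definite programming, first-order methods

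## 1. Introduction

Nearest neighbor classifiers and clustering methods are only as good as the distance they are given. It is therefore common to learn a Mahalanobis distance from pairs of examples marked as similar or dissimilar (Xing et al., 2002; Weinberger et al., 2005). The model DML-eig of Ying and Li (2012) pushes the closest dissimilar pair as far apart as a budget on the similar pairs allows. Their main result (their Theorem 1) turns this model into the problem of minimizing the largest eigenvalue of a convex combination of given matrices.

Their proof rescales an optimal metric, changes variables, and then exchanges a maximum and a minimum by quoting the min-max theorem. The difficulty lies in the quoted step. Indeed, we show in Section 2.1 that their theorem implies the min-max theorem for every matrix game. Proofs of it should therefore be compared with that step written out.

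Our contribution has two parts. Firstly, we prove the theorem, including the exchange, from the spectral theorem, the existence of minima on compact sets, and one derivative. The argument is a streamlined form of the classical nearest-point idea (von Neumann and Morgenstern, 1944), in which an explicit least-squares residual does the work of a separation theorem. Secondly, we state the outcome as a sharp homogeneous inequality. DML-eig and LMNN are then different normalizations of its equality case, and the chain of intermediate problems in the original treatment of LMNN is no longer needed.

Section 2 recalls the models and proves the equivalences; the proof of the main theorem is complete by the end of Section 2.1. Section 3 treats the convergence of the algorithm for DML-eig. Section 4 compares our proof with earlier ones and credits its ingredients, and Section 5 concludes.

## 2. Metric Learning Model and Equivalent Formulation

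We write $\mathbb S^d$ for the real symmetric $d\times d$ matrices, $\mathbb S^d_+$ for the positive semi-definite (p.s.d.) ones, $\langle X,Y\rangle=\mathbf{Tr}(X^\top Y)$, and $s_+=\max(s,0)$. The standard basis vectors are $e_k$, and $\mathbf 1$ is the all-ones vector. The index $\tau$ always runs over a nonempty finite set. The simplex and the spectrahedron are the compact convex sets

$$\triangle=\Big\{u: u_\tau\ge 0,\ \sum_\tau u_\tau=1\Big\},\qquad \mathcal P=\{S\in\mathbb S^d_+:\mathbf{Tr}(S)=1\}.$$

A *leading eigenvector* of $A\in\mathbb S^d$ is a unit eigenvector for its largest eigenvalue $\lambda_{\max}(A)$. Writing $S\in\mathbb S^d_+$ as $\sum_k s_ks_k^\top$ and summing $s_k^\top As_k\le\lambda_{\max}(A)\|s_k\|^2$ gives

$$\langle A,S\rangle\le\lambda_{\max}(A)\,\mathbf{Tr}(S),\tag{1}$$

with equality when $S=vv^\top$ for a leading eigenvector $v$.

Given $x_1,\dots,x_n\in\mathbb R^d$ and a pair $\tau=(i,j)$, put $X_\tau=X_{ij}=(x_i-x_j)(x_i-x_j)^\top$. The squared distance of this pair under $M\in\mathbb S^d_+$ is $\langle X_\tau,M\rangle$. Let $\mathcal S$ and $\mathcal D$ be the sets of similar and dissimilar pairs, and let $X_{\mathcal S}=\sum_{\tau\in\mathcal S}X_\tau$. **DML-eig** is the problem

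$$\max\Big\{\min_{\tau\in\mathcal D}\langle X_\tau,M\rangle:\ \langle X_{\mathcal S},M\rangle\le1,\ M\in\mathbb S^d_+\Big\}.\tag{2}$$

### 2.1 Equivalent Formulation as Eigenvalue Optimization

All the work is done in the following lemma.

**Lemma 1** *For finitely many matrices $A_\tau\in\mathbb S^d$, put $A(u)=\sum_\tau u_\tau A_\tau$ and $\lambda=\min_{u\in\triangle}\lambda_{\max}(A(u))$. Then*

$$\min_\tau\langle A_\tau,S\rangle\le\lambda\,\mathbf{Tr}(S)\qquad\text{for all }S\in\mathbb S^d_+,\tag{3}$$

*and equality holds for some $S\in\mathcal P$.*

**Proof** If $u\in\triangle$ attains $\lambda$, then $\min_\tau\langle A_\tau,S\rangle\le\langle A(u),S\rangle\le\lambda\mathbf{Tr}(S)$ by (1).

Now choose $S\in\mathcal P$ to minimize

$$\Phi(S)=\sum_\tau r_\tau^2,\qquad\text{where } r_\tau=\big(\lambda-\langle A_\tau,S\rangle\big)_+,$$

and let $v$ be a leading eigenvector of $A(r)$. Since $(s_+)^2$ has derivative $2s_+$, the derivative of $\Phi$ at $S$ along the segment towards $vv^\top\in\mathcal P$ is $2\langle A(r),S-vv^\top\rangle$. By minimality it is nonnegative, which is the second inequality in

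$$\lambda\sum_\tau r_\tau\ \le\ \lambda_{\max}(A(r))\ \le\ \langle A(r),S\rangle\ =\ \lambda\sum_\tau r_\tau-\sum_\tau r_\tau^2.\tag{4}$$

The first inequality holds because $r$ is a nonnegative multiple of a point of $\triangle$. The equality holds because $\langle A_\tau,S\rangle=\lambda-r_\tau$ whenever $r_\tau\ne0$. Hence $r=0$, that is, $\langle A_\tau,S\rangle\ge\lambda$ for every $\tau$. ■

We can now prove Theorem 1 of Ying and Li (2012). Our statement spells out what the equivalence means for values and for solutions.

**Theorem 2** *Let $X_{\mathcal S}$ be invertible and put $\widetilde X_\tau=X_{\mathcal S}^{-1/2}X_\tau X_{\mathcal S}^{-1/2}$. Problem (2) and the problem*

$$\max_{S\in\mathcal P}\min_{u\in\triangle}\sum_{\tau\in\mathcal D}u_\tau\langle\widetilde X_\tau,S\rangle\tag{5}$$

*both attain the optimal value*

$$\lambda=\min_{u\in\triangle}\max_{S\in\mathcal P}\Big\langle\sum_{\tau\in\mathcal D}u_\tau\widetilde X_\tau,S\Big\rangle=\min_{u\in\triangle}\lambda_{\max}\Big(\sum_{\tau\in\mathcal D}u_\tau\widetilde X_\tau\Big).\tag{6}$$

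*A matrix $S\in\mathcal P$ solves (5) if and only if $M=X_{\mathcal S}^{-1/2}SX_{\mathcal S}^{-1/2}$ solves (2). If $\lambda>0$, every solution of (2) has this form. If $\lambda=0$, every feasible $M$ is a solution.*

**Proof** The two expressions in (6) agree by (1). Let $f(S)=\min_{\tau\in\mathcal D}\langle\widetilde X_\tau,S\rangle$, which is the inner minimum in (5). The bijection $S=X_{\mathcal S}^{1/2}MX_{\mathcal S}^{1/2}$ of $\mathbb S^d_+$ turns (2) into the maximization of $f$ subject to $\mathbf{Tr}(S)\le1$, while (5) maximizes $f$ subject to $\mathbf{Tr}(S)=1$.

Each $\widetilde X_\tau$ is p.s.d., so Lemma 1 gives $0\le f(S)\le\lambda\mathbf{Tr}(S)$, with $f=\lambda$ somewhere on $\mathcal P$. Both maxima therefore equal $\lambda$, and in both problems the solutions are the feasible points with $f(S)=\lambda$. For $\lambda>0$ this equation forces $\mathbf{Tr}(S)=1$, and for $\lambda=0$ it always holds. ■

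Two remarks are in order. Firstly, the solutions of (6) locate those of (5). Take $A_\tau=\widetilde X_\tau$ and let $S$ and $u$ be optimal. Then $\lambda=f(S)\le\langle A(u),S\rangle\le\lambda$, so $u$ is supported on the closest dissimilar pairs. Moreover, the p.s.d. matrices $\lambda I-A(u)$ and $S$ are orthogonal, so $A(u)S=\lambda S$.

Secondly, Theorem 2 contains the min-max theorem for an arbitrary payoff matrix $(g_{ik})$ with $d$ columns. After adding a constant, assume that all $g_{ik}>1$. Take the similar pairs $(e_k,0)$, so that $X_{\mathcal S}=I$, and the dissimilar pairs $(a_{i\sigma},0)$, where $a_{i\sigma}=(\sigma_k\sqrt{g_{ik}})_k$ and $\sigma\in\{\pm1\}^d$. From optimal $S$ and $u$ form the probability vectors $q_k=S_{kk}$ and $p_i=\sum_\sigma u_{i\sigma}$. Averaging $a_{i\sigma}^\top Sa_{i\sigma}\ge\lambda$ over $\sigma$ gives $\sum_kg_{ik}q_k\ge\lambda$ for all $i$. The diagonal entries of $A(u)$ give $\sum_ip_ig_{ik}\le\lambda$ for all $k$. Thus $(p,q)$ is a saddle point of the game.

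### 2.2 Eigenvalue Optimization for LMNN

Let $\mathcal T$ be a set of triplets $\tau=(i,j,k)$, with $(i,j)$ similar and $(j,k)$ dissimilar, and put $C_\tau=X_{jk}-X_{ij}$. Take $0<\gamma<1$, as is needed for (9) below to be defined, and write $\beta=1-\gamma$. **LMNN** (Weinberger et al., 2005) is the problem

$$\min\Big\{\beta\,\xi^\top\mathbf 1+\gamma\langle X_{\mathcal S},M\rangle:\ \xi_\tau+\langle C_\tau,M\rangle\ge1\ \ \forall\tau\in\mathcal T,\ \ M\in\mathbb S^d_+,\ \xi\ge0\Big\}.\tag{7}$$

The next statement is Theorem 3 of Ying and Li (2012). Read in the variable $M$, it also contains their Lemma 2.

**Theorem 3** *Let $X_{\mathcal S}$ be invertible and put $\widetilde C_\tau=X_{\mathcal S}^{-1/2}C_\tau X_{\mathcal S}^{-1/2}$. The problem*

$$\max\Big\{\min_{u\in\triangle}\sum_{\tau\in\mathcal T}u_\tau\big(\xi_\tau+\langle\widetilde C_\tau,S\rangle\big):\ \beta\,\xi^\top\mathbf 1+\gamma\mathbf{Tr}(S)=1,\ S\in\mathbb S^d_+,\ \xi\ge0\Big\}\tag{8}$$

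*attains the optimal value*

$$\lambda=\min_{u\in\triangle}\max\Big(\frac1\beta\max_\tau u_\tau,\ \frac1\gamma\lambda_{\max}\Big(\sum_{\tau\in\mathcal T}u_\tau\widetilde C_\tau\Big)\Big)>0,\tag{9}$$

*and (7) has optimal value $1/\lambda$. A pair $(S,\xi)$ solves (8) if and only if $\lambda^{-1}\big(X_{\mathcal S}^{-1/2}SX_{\mathcal S}^{-1/2},\,\xi\big)$ solves (7).*

**Proof** We have $\lambda>0$ because $\max_\tau u_\tau\ge1/|\mathcal T|$. For $S\in\mathbb S^d_+$ and $\xi\ge0$, put

$$g=\min_\tau\big(\xi_\tau+\langle\widetilde C_\tau,S\rangle\big),\qquad c=\beta\,\xi^\top\mathbf 1+\gamma\mathbf{Tr}(S).$$

Apply Lemma 1 to the block matrices $A_\tau=\mathrm{diag}(\widetilde C_\tau/\gamma,\ e_\tau e_\tau^\top/\beta)$ of order $d+|\mathcal T|$. The constant in the lemma is then (9). For a p.s.d. matrix $W$ of this order, call its upper left $d\times d$ block $\gamma S$ and its remaining diagonal entries $\beta\xi$. The pairs so obtained are exactly those with $S\in\mathbb S^d_+$ and $\xi\ge0$, and $\min_\tau\langle A_\tau,W\rangle=g$, $\mathbf{Tr}(W)=c$. Hence $g\le\lambda c$, with equality at some point where $c=1$.

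Problem (8) maximizes $g$ subject to $c=1$, so its solutions are the points with $(g,c)=(\lambda,1)$. In the variable $S=X_{\mathcal S}^{1/2}MX_{\mathcal S}^{1/2}$, problem (7) minimizes $c$ subject to $g\ge1$, and its feasible points satisfy $\lambda c\ge g\ge1$. Division by $\lambda$ maps the solutions of (8) bijectively onto the points with $(g,c)=(1,1/\lambda)$. Such points therefore exist and are exactly the solutions of (7). ■

The proof works for any $\beta,\gamma>0$, any symmetric $C_\tau$ and any positive definite $X_{\mathcal S}$. Appendix A uses this for matrix factorization.

## 3. Convergence of the Eigenvalue Optimization Algorithm

For completeness we also derive Theorems 6 and 7 of Ying and Li (2012). This section is the standard Frank-Wolfe analysis (Frank and Wolfe, 1956; Hazan, 2008; Jaggi, 2013), applied to the entropy smoothing of Nesterov (2005), and we claim no new method in it.

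Let $D=|\mathcal D|$ and $\rho=\max_{\tau\in\mathcal D}\|\widetilde X_\tau\|$. These matrices are p.s.d. of rank at most one, so their spectral and Frobenius norms agree, and $0\le\langle\widetilde X_\tau,S\rangle\le\rho$ on $\mathcal P$. For $\mu>0$ define

$$f_\mu(S)=-\mu\ln\sum_{\tau\in\mathcal D}e^{-\langle\widetilde X_\tau,S\rangle/\mu}.$$

Comparing the sum with its largest term gives

$$f-\mu\ln D\le f_\mu\le f.\tag{10}$$

Let $u(S)\in\triangle$ be proportional to the terms of the sum. Starting from $S_1\in\mathcal P$, with step sizes $\alpha_t\in(0,1]$, the algorithm sets

$$S_{t+1}=(1-\alpha_t)S_t+\alpha_tZ_t,\qquad Z_t=v_tv_t^\top,$$

where $v_t$ is a leading eigenvector of $\nabla f_\mu(S_t)=\sum_\tau u_\tau(S_t)\widetilde X_\tau$. Write $R_t=\max_{\mathcal P}f_\mu-f_\mu(S_t)\ge0$.

**Lemma 4** *For every $t\ge1$, we have $R_{t+1}\le(1-\alpha_t)R_t+\alpha_t^2\rho^2/(2\mu)$.*

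**Proof** For $Z\in\mathcal P$ put $h_Z(\alpha)=f_\mu(S_t+\alpha(Z-S_t))$ and $\delta_\tau=\langle\widetilde X_\tau,Z-S_t\rangle\in[-\rho,\rho]$. With $u=u(S_t+\alpha(Z-S_t))$, differentiation gives

$$h_Z'=\sum_\tau u_\tau\delta_\tau,\qquad-\mu h_Z''=\sum_\tau u_\tau\delta_\tau^2-\Big(\sum_\tau u_\tau\delta_\tau\Big)^2\in[0,\rho^2].$$

Let $Z_*$ maximize $f_\mu$ on $\mathcal P$. Concavity gives $R_t\le h_{Z_*}'(0)$, and (1) gives $h_{Z_*}'(0)\le h_{Z_t}'(0)$. By Taylor's formula,

$$R_t-R_{t+1}=h_{Z_t}(\alpha_t)-h_{Z_t}(0)\ge\alpha_tR_t-\frac{\alpha_t^2\rho^2}{2\mu}.\qquad\blacksquare$$

**Theorem 5** *If $\alpha_t\to0$ and $\sum_t\alpha_t=\infty$, then $R_t\to0$. If $\alpha_t=2/(t+1)$, then for all $t\ge2$,*

$$R_t\le\frac{2\rho^2}{\mu t},\qquad\max_{\mathcal P}f-f(S_t)\le\mu\ln D+\frac{2\rho^2}{\mu t}.$$

**Proof** Fix $\varepsilon>0$. For large $t$ we have $\alpha_t\rho^2/(2\mu)\le\varepsilon$, so $R_{t+1}-\varepsilon\le(1-\alpha_t)(R_t-\varepsilon)$. Since $\sum_t\alpha_t=\infty$, every tail product of the factors $1-\alpha_t$ is zero. Hence $\limsup_tR_t\le\varepsilon$.

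For $\alpha_t=2/(t+1)$, Lemma 4 gives $t(t+1)R_{t+1}\le(t-1)tR_t+2\rho^2/\mu$. Summing yields $(t-1)tR_t\le2(t-1)\rho^2/\mu$, which is the first bound. The second follows from (10). ■

The bounds of Ying and Li (2012), stated for $\mu\le1$ and $t\ge1$, are respectively

$$\frac{8\rho^2}{\mu t}+\frac{4\ln D}{t}\qquad\text{and}\qquad2\mu\ln D+\frac{8\rho^2}{\mu t}+\frac{8\ln D}{t}.$$

Theorem 5 implies them for $t\ge2$. For $t=1$ both gaps are at most $\rho$, since $R_1\le h'_{Z_*}(0)\le\rho$ and $0\le f\le\rho$ on $\mathcal P$. As $\rho\le\rho^2+1/4$, their bounds follow when $D\ge2$. The remaining case $t=D=1$ has to be excluded: for $\widetilde X_\tau=\rho e_1e_1^\top$ and $S_1=e_2e_2^\top$ both gaps equal $\rho$, which exceeds $8\rho^2/\mu$ when $0<\rho<\mu/8$.

## 4. Related Work and Discussion

The equivalences of Section 2 are due to Ying and Li (2012), and so is the substitution $S=X_{\mathcal S}^{1/2}MX_{\mathcal S}^{1/2}$. The tutorial of Suárez-Díaz et al. (2018) gives an account of DML-eig. Below we discuss the routes to these results that are closest to ours.

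Ying and Li (2012) invoke the min-max theorem on $\mathcal P\times\triangle$. Since $\mathcal P$ is not a polytope for $d\ge2$, this calls for a version for convex sets, such as that of Sion (1958). For LMNN they first pass through seven intermediate problems, their (9)–(15), two of which have fractional objectives; they credit a similar reduction to Baes and Bürgisser (2009). In our proof the chain (4) replaces the min-max theorem, and the homogeneity of (3) replaces the intermediate problems.

Kalantari (2019) states the content of Lemma 1, up to signs, as a spectral min-max theorem, and proves it through semi-definite programming. The reciprocal values in Theorem 3 are an instance of gauge duality (Freund, 1987; Friedlander et al., 2014). These routes rest on a general strong duality theorem, which a complete proof would have to establish first.

Among elementary proofs of the min-max theorem, von Stengel (2024) singles out the half-page induction of Loomis (1946), and Voorneveld (2024) gives a short proof by Fourier-Motzkin elimination. As written, both need finitely many pure strategies for each player. A further argument is required to reach the spectrahedron.

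The closest earlier proof is the convexity proof of Ville (1938) and von Neumann and Morgenstern (1944), which does extend to $\mathcal P$. In its usual form, one first proves a separation theorem by taking a nearest point. One then forms the set of vectors dominated by payoff vectors, checks that it is closed and convex, and assumes a gap between the two values. Finally one separates, shows that the normal is nonnegative and nonzero, and normalizes it to reach a contradiction. Our $\Phi(S)$ is the squared distance from $(\langle A_\tau,S\rangle)_\tau$ to the orthant $\{y:y\ge\lambda\mathbf 1\}$, so the geometric idea belongs to that proof. However, only the nearest-point computation remains. The minimization takes place on $\mathcal P$ itself, the residual is nonnegative by definition, and (4) holds whether or not it is zero. No auxiliary set, case distinction or limiting argument is needed.

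The individual devices also have precedents. Sums of squared positive parts were used for games by Brown and von Neumann (1950). Using the residual as a mixed strategy underlies approachability and regret matching (Blackwell, 1956; Hart and Mas-Colell, 2000). Dax (1997) proves Farkas' lemma from a least-squares residual. Fixing the level at one player's optimal value appears, for example, in the proof of Proposition 4 of von Stengel (2024). What we contribute is their arrangement into a direct proof of Theorems 2 and 3, which is shorter and has fewer prerequisites than any other complete proof known to us.

## 5. Conclusion

We proved the equivalence of DML-eig with eigenvalue optimization by minimizing one sum of squares and differentiating towards one leading eigenvector. The resulting sharp inequality identifies the optimal values and the solution sets, including the degenerate case of value zero. In block-diagonal form it also covers LMNN and maximum-margin matrix factorization.

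## Appendix A. Eigenvalue Optimization for Maximum-margin Matrix Factorization

Let labels $Y_{ia}\in\{\pm1\}$ be observed on a nonempty set $\Omega$ of positions of an $m\times n$ matrix, and let $\gamma>0$. The semi-definite form of the model of Srebro et al. (2004) is

$$\min\big\{\xi^\top\mathbf 1+\gamma\mathbf{Tr}(M):\ \xi_{ia}+Y_{ia}M_{i,m+a}\ge1\ \ \forall ia\in\Omega,\ \ M\in\mathbb S^{m+n}_+,\ \xi\ge0\big\}.$$

This is (7) with $\beta=1$, $X_{\mathcal S}=I$ and $C_{ia}=\tfrac12Y_{ia}(e_ie_{m+a}^\top+e_{m+a}e_i^\top)$. By the proof of Theorem 3, it is equivalent to the corresponding problem (8), and its optimal value is the reciprocal of

$$\min_{u\in\triangle}\max\Big(\max_{ia\in\Omega}u_{ia},\ \frac1\gamma\lambda_{\max}\Big(\sum_{ia\in\Omega}u_{ia}C_{ia}\Big)\Big).$$

This is Theorem 8 of Ying and Li (2012), in which $e_ie_{m+a}^\top$ is to be read as its symmetric part.
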